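# A SHORT PROOF OF THE BERRY–ESSEEN BOUND FOR LATIN HYPERCUBE SAMPLING

Claude

*Autonomous unpublished manuscript*

*Abstract.* Loh (1996) obtained a third-moment Berry–Esseen-type bound for the standardized mean of a vector-valued function over a Latin hypercube sample. We give a short, self-contained proof that rests on one elementary resampling lemma and needs no truncation. The bound holds at every sample size for which the covariance matrix of the mean is nonsingular. Its constant depends on the two dimensions and, linearly, on the Gaussian boundary constant of the class of test functions. The same lemma gives the strong law under finite second moments.

*AMS subject classifications.* Primary 62D05; secondary 62E20, 60F05.

*Key words and phrases.* Berry–Esseen bound, combinatorial central limit theorem, coupling, Latin hypercube sampling, Stein's method.

## 1. Introduction.

Latin hypercube sampling, due to McKay, Beckman and Conover (1979), places $n$ points in $[0,1]^d$ so that every coordinate is stratified. Write $[n]=\{1,\dots,n\}$ and take:

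1. uniform random permutations $\pi_1,\dots,\pi_d$ of $[n]$;
2. uniform random points $U_1,\dots,U_n$ of $[0,1]^d$;
3. all of these mutually independent.

With $\pi(i)=(\pi_1(i),\dots,\pi_d(i))$, the sample consists of the points $X_i=(\pi(i)-U_i)/n$. Given a measurable $f:[0,1]^d\to\mathbb R^p$ and a uniform point $X$ of the cube, one estimates $\mu=Ef(X)$ by

$$\hat\mu_n=n^{-1}\sum_{i=1}^n f(X_i).$$

Stein (1987) found the asymptotic variance of $\hat\mu_n$, and Owen (1992) proved asymptotic normality for bounded $f$. The principal result of Loh (1996), his Theorem 2, bounds the error of the multivariate normal approximation by a third moment. The case $d=2$ is the combinatorial central limit theorem, for which see Bolthausen (1984) and Chen and Fang (2015) when $p=1$, and Bolthausen and Götze (1993) for vectors. Fang and Röllin (2015) give a general multivariate bound, but for bounded couplings.

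The only earlier proof known to us for general $d$ and $p$ is Loh's. It combines Stein's method and Bolthausen's induction with a coupling built on $d^2$ random indices, a truncation of the summands, a recentering of each derived array in all $d$ directions, and two analytic lemmas quoted from Götze (1991).

In Section 2 we keep Stein's method and the induction, and dispense with the rest. Lemma 1 shows that any few points of the sample can be forgotten by composing each $\pi_k$ with a permutation of small support. Two applications give the coupling. A third shows that deleting a few points cannot make the covariance degenerate, with no need for bounded summands or for a covariance formula. Only the overall mean has to vanish, so nothing is recentered coordinatewise. Finally, a compactly supported kernel reduces the smoothing inequality to a pointwise comparison.

Several of the ideas are borrowed. The induction, and the use of three coupled permutations, come from Bolthausen (1984); their multivariate use follows Götze (1991), Bolthausen and Götze (1993) and Loh (1996). The roles of $W,W',W''$ in Lemmas 2 and 4 are those in Chen and Röllin (2010), Corollary 2.3, and go back to arguments for local dependence such as Barbour, Karoński and Ruciński (1989). Interpolation by rotation is used by Bentkus (2003) and Raič (2019), and smoothing with a compactly supported kernel is classical [Bhattacharya and Rao (1986), Section 11]. No result of these works is needed in our proofs.

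Section 3 uses the same coupling to recover the strong law under finite second moments, which is Theorem 3 of Loh (1996). The Appendix contains the proof of one lemma and an example.

In what follows, $c$ is a constant that depends only on $d$ and $p$ and may change from line to line, and $r=(d+1)^2$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the norm of $L^1(\mathbb R^p)$, $Z$ for a standard normal vector in $\mathbb R^p$ and $\partial^3$ for any partial derivative of order three.

## 2. The Berry–Esseen-type bound.

For $g:\mathbb R^p\to\mathbb R$ and $\delta>0$, put

$$g_\delta^+(w)=\sup_{\|x\|\le\delta}g(w+x),\qquad g_\delta^-(w)=\inf_{\|x\|\le\delta}g(w+x).$$

Fix a class $\mathscr A$ of measurable functions $g:\mathbb R^p\to[-1,1]$ that is closed under $g\mapsto g_\delta^\pm$ and under composition with affine maps of $\mathbb R^p$. Suppose that, for some constant $\gamma$,

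$$E[g_\delta^+(Z)-g_\delta^-(Z)]\le\gamma\delta\qquad\forall g\in\mathscr A,\ \delta>0.\tag{1}$$

These are Loh's assumptions, with a misprinted sign in $g_\delta^-$ corrected. Write

$$\Delta(W)=\sup_{g\in\mathscr A}|Eg(W)-Eg(Z)|.$$

Let $\Sigma_{\rm lhs}=\operatorname{Cov}(\hat\mu_n)$ and $\mu_{-k}(j)=E[f(X_1)\mid\pi_k(1)=j]$. When $\Sigma_{\rm lhs}$ is nonsingular, define for $a\in[n]^d$ and $u\in[0,1]^d$

$$y(a,u)=n^{-1}\Sigma_{\rm lhs}^{-1/2}\Big[f\Big(\frac{a-u}{n}\Big)-\sum_{k=1}^d\mu_{-k}(a_k)+(d-1)\mu\Big],\tag{2}$$

and let $\beta_3=n^{1-d}\sum_{a\in[n]^d}E\|y(a,U_1)\|^3$.

**THEOREM 1.** *Suppose that $E\|f(X)\|^2<\infty$. For every $n$ such that $\Sigma_{\rm lhs}$ is nonsingular,*

$$\Delta\big(\Sigma_{\rm lhs}^{-1/2}(\hat\mu_n-\mu)\big)\le C_{d,p}(1+\gamma)\beta_3,$$

*where $C_{d,p}$ depends only on $d$ and $p$.*

**REMARK.** This contains Theorem 2 of Loh (1996). His hypotheses, that the limit of $n\Sigma_{\rm lhs}$ is nonsingular and that $n$ is large, make $\Sigma_{\rm lhs}$ nonsingular. He attaches the uniform variables to cells rather than to sample points, which gives the same law. His notation leaves out the dependence of the constant on $\gamma$, which enters through his Lemma 2. The example in the Appendix shows that linear growth in $\gamma$ is unavoidable. For indicators of convex sets he notes that $\gamma=2\sqrt p$ will do, and the constant then depends on $d$ and $p$ alone.

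Applying the inequalities of Minkowski and Jensen to (2) gives the following.

**COROLLARY 1.** *If $E\|f(X)\|^3<\infty$ and the least eigenvalue $\lambda_n$ of $n\Sigma_{\rm lhs}$ is positive, then*

$$\Delta\big(\Sigma_{\rm lhs}^{-1/2}(\hat\mu_n-\mu)\big)\le c(1+\gamma)\lambda_n^{-3/2}E\|f(X)-\mu\|^3\,n^{-1/2}.$$

For the induction it is convenient to forget the special form of (2). A *design* of size $n$ is a sequence $\xi=(\xi_1,\dots,\xi_n)$ distributed as $(\pi(i),U_i)_{i\in[n]}$. Its *rows* $\xi_i$ are exchangeable, and each is uniform on $[n]^d\times[0,1]^d$. We write $\xi_A=(\xi_i)_{i\in A}$. A *Latin sum* of size $n$ is a random vector

$$W=\sum_{i=1}^n y(\xi_i),$$

where the *kernel* $y:[n]^d\times[0,1]^d\to\mathbb R^p$ is any measurable function. We put $\beta=\beta(W)=nE\|y(\xi_1)\|^3$, and call $W$ *standardized* if $EW=0$ and $\operatorname{Cov}(W)=I$.

**THEOREM 2.** *Every standardized Latin sum satisfies $\Delta(W)\le C_{d,p}(1+\gamma)\beta$.*

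Since $\sum_i\mu_{-k}(\pi_k(i))=n\mu$, the kernel (2) gives $W=\Sigma_{\rm lhs}^{-1/2}(\hat\mu_n-\mu)$ and $\beta=\beta_3$. Thus Theorem 1 is a special case of Theorem 2, which we now prove.

Let $\xi$ be a design and let $A\subset[n]$ be nonempty. To *resample $A$*, draw the following independently of each other and of $\xi$.

(i) Permutations $\sigma_1,\dots,\sigma_d$ of $[n]$. The restriction of $\sigma_k$ to $A$ is a uniform random injection $A\to[n]$. It is extended by mapping $\sigma_k(A)\setminus A$ increasingly onto $A\setminus\sigma_k(A)$ and fixing all other points.

(ii) Fresh uniform points $U_i'$ of $[0,1]^d$, for $i\in A$.

Denote this auxiliary randomness by $\zeta$. Put $U_i'=U_i$ for $i\notin A$, and

$$\pi_k'=\pi_k\circ\sigma_k^{-1},\qquad \xi_i'=(\pi'(i),U_i'),\qquad B=A\cup\sigma_1(A)\cup\dots\cup\sigma_d(A).$$

**LEMMA 1.** (a) *$|B|\le(d+1)|A|$, $\xi_i'=\xi_i$ for $i\notin B$, and $\xi_B'$ is a function of $(\zeta,\xi_B)$.*

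(b) *Given $\sigma=(\sigma_1,\dots,\sigma_d)$, $\xi'$ is a design.*

(c) *$\xi'$ is independent of $\xi_A$.*

**PROOF.** Each $\sigma_k$ permutes $B$ and fixes its complement, which gives (a). A uniform permutation composed with a fixed one is uniform, which gives (b). Hence $\xi'$, $\sigma$ and $(U_i)_{i\in A}$ are independent. Now $\pi_k|_A=\pi_k'\circ\sigma_k|_A$. Given $\xi'$, these are independent uniform injections, and they are independent of $(U_i)_{i\in A}$. So the conditional law of $\xi_A$ does not depend on $\xi'$. □

Given $\xi_A$, the other rows form a design of size $n-|A|$, once the unused levels of each coordinate are relabeled. Conditionally, then, $\sum_{i\notin A}y(\xi_i)$ is again a Latin sum. The Latin sums obtained in this way, for all $A$ with $1\le|A|\le r$ and all values of $\xi_A$, will be called the *reduced sums* of $W$.

**LEMMA 2.** *Let $W$ be a Latin sum and let $Y=y(\xi_1)$. There are a $\sigma$-field $\mathscr F$ and random vectors*

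$$W=T+S,\qquad W'=T+S',\qquad W''=T+S''$$

*such that, with $D=W-W'$:*

(a) *$W'$ is independent of $Y$, while $W''$ is independent of $(Y,D)$ and has the law of $W$;*

(b) *$Y,S,S',S''$ are $\mathscr F$-measurable, and given $\mathscr F$, $T$ has the law of a reduced sum;*

(c) *for $q\ge1$, each of $E\|S\|^q$, $E\|S'\|^q$, $E\|S''\|^q$ is at most $r^qE\|Y\|^q$.*

**PROOF.** Resample $\{1\}$ in $\xi$, obtaining $\zeta$, $\xi'$ and $B$. Then, given $\zeta$, resample $B$ in the original design $\xi$, obtaining $\zeta'$, $\xi''$ and a set $C\supset B$ with $|C|\le r$. The three designs agree off $C$. Let $T=\sum_{i\notin C}y(\xi_i)$, and let $S,S',S''$ be the sums of $y$ over the rows in $C$ of $\xi,\xi',\xi''$, respectively.

By Lemma 1(c), $W'$ is independent of $Y$. By Lemma 1 applied conditionally on $\zeta$, $\xi''$ is a design independent of $(\zeta,\xi_B)$, and this pair determines $(Y,D)$. This proves (a).

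For (b), let $\mathscr F$ be generated by $(\zeta,\zeta',\xi_C)$, and use Lemma 1(a) and the independence of $(\zeta,\zeta')$ from $\xi$.

For (c), condition on the permutations in $\zeta$ and $\zeta'$. Then $C$ is fixed and each of $\xi,\xi',\xi''$ is a design, so Minkowski's inequality applies. □

The next lemma is proved in the Appendix by one more resampling. Put $\beta_0=(d+1)^{-9}/256$.

**LEMMA 3.** *Let $W$ be a standardized Latin sum. Then $\beta\ge n^{-2}$. If $\beta\le\beta_0$, then $n>r$ and every reduced sum $T$ satisfies*

$$\beta(T)\le3\beta,\qquad \operatorname{Cov}(T)\ge I/4.$$

For a smooth $F:\mathbb R^p\to\mathbb R$ with bounded derivatives and Hessian matrix $H$, let

$$LF(w)=\operatorname{tr}H(w)-w\cdot\nabla F(w),\qquad M(F)=\sup|E\,\partial^3F(T+x)|.$$

The supremum is over all third partial derivatives, all $x\in\mathbb R^p$ and all reduced sums $T$ of $W$.

**LEMMA 4.** *If $W$ is a standardized Latin sum with $\beta<\infty$, then $|E\,LF(W)|\le c\beta M(F)$.*

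**PROOF.** We use Lemma 2. The rows are exchangeable, $EY=0$ and $Y$ is independent of $W'$. Therefore $I=nE[YW^{\mathsf T}]=nE[YD^{\mathsf T}]$ and

$$E[W\cdot\nabla F(W)]=nE\big[Y\cdot\{\nabla F(W)-\nabla F(W')\}\big]=n\int_0^1E[Y^{\mathsf T}H(W'+tD)D]\,dt.$$

As $W''$ is a copy of $W$ independent of $(Y,D)$, we also have $E\operatorname{tr}H(W)=nE[Y^{\mathsf T}H(W'')D]$. Subtracting,

$$E\,LF(W)=n\int_0^1E\big[Y^{\mathsf T}\{H(T+S'')-H(T+S'+tD)\}D\big]\,dt.$$

By Lemma 2(b), every entry of $x\mapsto E[H(T+x)\mid\mathscr F]$ is Lipschitz with constant $\sqrt p\,M(F)$. Conditioning on $\mathscr F$ and recalling that $D=S-S'$, we get

$$|E\,LF(W)|\le cnM(F)\,E\big[\|Y\|(\|S\|+\|S'\|+\|S''\|)^2\big].$$

By Hölder's inequality and Lemma 2(c), the last expectation is at most $9r^2\beta/n$. □

**PROOF OF THEOREM 2.** We show by induction on $n$ that $\Delta(W)\le K\beta$, where $K\ge2/\beta_0$ will be chosen at the end. Since $\Delta(W)\le2$, this is clear if $\beta>\beta_0$. By Lemma 3 that case includes $n=1$. So let $\beta\le\beta_0$, and assume the claim for all smaller sizes.

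Let $T$ be a reduced sum with covariance matrix $\Sigma$, and let $N$ be normal with the same mean and covariance. Centering the kernel of $T$ multiplies its third absolute moment by at most $8$. Since $\Sigma\ge I/4$, applying $\Sigma^{-1/2}$ multiplies it by at most $8$ again. Hence $\Sigma^{-1/2}(T-ET)$ is a standardized Latin sum of smaller size, with third-moment parameter at most $192\beta$. By the induction hypothesis and the affine invariance of $\mathscr A$,

$$|Eg(T)-Eg(N)|\le192K\beta\qquad\forall g\in\mathscr A.\tag{3}$$

Let $V$ have a fixed $C^\infty$ density supported in the unit ball, and take $V$, $Z$ and $N$ independent. For $h\in\mathscr A$, $\varepsilon>0$ and $0\le\theta\le\pi/2$, define

$$F_\theta(w)=Eh(w\cos\theta+Z\sin\theta+\varepsilon V).$$

Then $F_0$ is smooth with bounded derivatives, and $F_\theta(w)=EF_0(w\cos\theta+Z\sin\theta)$. Differentiation in $\theta$ and Gaussian integration by parts give $\partial F_\theta/\partial\theta=\tan\theta\,LF_\theta$ for $\theta<\pi/2$. By Lemma 4,

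$$|EF_0(W)-EF_0(Z)|\le c\beta\int_0^{\pi/2}M(F_\theta)\tan\theta\,d\theta.\tag{4}$$

To bound $M(F_\theta)$, let $\rho$ be the density of $Z\sin\theta+\varepsilon V$, so that

$$\partial^3F_\theta(w)=-\cos^3\theta\int h(w\cos\theta+z)\,\partial^3\rho(z)\,dz.\tag{5}$$

The derivatives may be placed on either factor of the convolution $\rho$, and so $\|\partial^3\rho\|_1\le c\max(\varepsilon,\sin\theta)^{-3}$. For fixed $x$ and $z$, the function $w\mapsto h((w+x)\cos\theta+z)$ belongs to $\mathscr A$. Thus (3) and (5) yield

$$|E\,\partial^3F_\theta(T+x)-E\,\partial^3F_\theta(N+x)|\le cK\beta\cos^3\theta\,\max(\varepsilon,\sin\theta)^{-3}.$$

Next, $E\,\partial^3F_\theta(N+x)$ is given by (5) at $w=x$, with $\rho$ replaced by the density $\tilde\rho$ of $N\cos\theta+Z\sin\theta+\varepsilon V$. The normal vector $N\cos\theta+Z\sin\theta$ has covariance at least $I/4$. So the density of $Z/2$ is a convolution factor of $\tilde\rho$, and $\|\partial^3\tilde\rho\|_1\le c$. Altogether,

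$$M(F_\theta)\le c\cos^3\theta\,\big[1+K\beta\max(\varepsilon,\sin\theta)^{-3}\big].$$

Insert this in (4), substitute $s=\sin\theta$ and use $\int_0^\infty s\max(\varepsilon,s)^{-3}\,ds=3/(2\varepsilon)$. We obtain

$$|EF_0(W)-EF_0(Z)|\le c_1\beta(1+K\beta/\varepsilon),\tag{6}$$

where $c_1>0$ depends only on $d$ and $p$.

Now let $g\in\mathscr A$. Since $\|V\|\le1$, the choice $h=g_\varepsilon^+$ gives $g\le F_0\le g_{2\varepsilon}^+$, and the choice $h=g_\varepsilon^-$ gives $g_{2\varepsilon}^-\le F_0\le g$. It follows from (1) and (6) that

$$\Delta(W)\le c_1\beta(1+K\beta/\varepsilon)+2\gamma\varepsilon.$$

With $\varepsilon=2c_1\beta$, the right-hand side equals $c_1(1+4\gamma)\beta+K\beta/2$. This is at most $K\beta$ if $K=\max(2/\beta_0,\,8c_1)(1+\gamma)$, and the induction is complete. □

## 3. The strong law.

Lemma 2 also gives a fourth-moment inequality. Together with the usual truncation for complete convergence [compare Erdős (1949)], it yields the following.

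**THEOREM 3.** *If $E\|f(X)\|^2<\infty$, then $\hat\mu_n\to\mu$ almost surely, whatever the joint law of the samples of different sizes.*

**PROOF.** We may take $p=1$. Let $W$ be a Latin sum with bounded kernel and mean zero. By Lemma 2, $EW^2=nE[YD]\le cnEY^2$ and $EW^4=nE[Y(W^3-W'^3)]$. Moreover,

$$|W^3-W'^3|\le\tfrac32|D|(W^2+W'^2)\le3|D|\big[2W''^2+(S-S'')^2+(S'-S'')^2\big].$$

Hence Lemma 2(a), (c) and Hölder's inequality give

$$EW^4\le c\big[(nEY^2)^2+nEY^4\big].\tag{7}$$

Let $f_n=f\,1_{\{|f|\le n\}}$ and $W_n=\sum_{i=1}^n[f_n(X_i)-Ef_n(X)]$. By (7),

$$\sum_nE(W_n/n)^4\le c\sum_n\big[n^{-2}(Ef(X)^2)^2+n^{-3}Ef_n(X)^4\big]<\infty,$$

because $t^4\sum_{n\ge|t|}n^{-3}\le ct^2$ for all real $t$, the sum being over positive integers. So $W_n/n\to0$ almost surely. Also $\sum_n nP(|f(X)|>n)<\infty$. By the Borel–Cantelli lemma, almost surely $\hat\mu_n=W_n/n+Ef_n(X)$ for all large $n$. Since $Ef_n(X)\to\mu$, the theorem follows. □

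## APPENDIX

**PROOF OF LEMMA 3.** By the inequalities of Jensen and Minkowski, $1\le E\|W\|^3\le n^2\beta$. If $\beta\le\beta_0$, it follows that $n\ge(d+1)^3=(d+1)r$.

Fix $A$ with $1\le|A|\le r$. Let $m=n-|A|$ and $T=\sum_{i\notin A}y(\xi_i)$, and work conditionally on $\xi_A$ throughout. Each remaining row is uniform on a subset of $[n]^d\times[0,1]^d$ of relative measure $(m/n)^d$. Therefore

$$\beta(T)\le m(n/m)^d\beta/n\le(1+1/d)^{d-1}\beta\le3\beta.$$

Resample $A$ and put $W'=\sum_iy(\xi_i')$. By Lemma 1(c), $\xi'$ is still a design under our conditioning, so $\operatorname{Cov}(W')=I$. The difference

$$W'-T=\sum_{i\in B}y(\xi_i')-\sum_{i\in B\setminus A}y(\xi_i)$$

has at most $2(d+1)^3$ terms. The cubed norm of each term is at most

$$\sum_{i\in[n]}\|y(\xi_i')\|^3+\sum_{i\notin A}\|y(\xi_i)\|^3,$$

which has mean $\beta+\beta(T)\le4\beta$. Hence $E\|W'-T\|^3\le32(d+1)^9\beta\le1/8$. For a unit vector $v$, the standard deviation of $v\cdot W'$ is $1$ and that of $v\cdot(W'-T)$ is at most $1/2$. So that of $v\cdot T$ is at least $1/2$. □

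**EXAMPLE.** The constant in Theorem 1 must grow linearly in $\gamma$, even for large $n$. Take $d=2$, $p=1$, $n$ even and $f(x)=\operatorname{sgn}(x_1-\frac12)\operatorname{sgn}(x_2-\frac12)$. Then $\mu=\mu_{-k}=0$, $\Sigma_{\rm lhs}=1/(n-1)$ and $\beta_3\le n^{-1/2}$. Also $W=\sqrt{n-1}\,\hat\mu_n$ is an integer multiple of $\sqrt{n-1}/n$.

Let $\mathscr A$ consist of the indicators of unions of at most $m$ intervals, possibly degenerate. This class satisfies our assumptions with $\gamma=2m$. By Chebyshev's inequality, $W$ puts mass at least $3/4$ on $[-2,2]$, and for large $n$ this interval contains at most $6\sqrt n$ of its possible values. The $m$ most likely values therefore have total probability at least $m/(8\sqrt n)$, while their normal measure is zero. Thus $\Delta(W)\ge\gamma\beta_3/16$ for all large even $n$.
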